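\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LRU}{\ensuremath{\mathrm{LRU}}\xspace}
\newcommand{\FIFO}{\ensuremath{\mathrm{FIFO}}\xspace}
\newcommand{\A}{\ensuremath{\mathcal{A}}\xspace}
\newcommand{\B}{\ensuremath{\mathcal{B}}\xspace}
\newcommand{\I}{\mathcal{I}}
\newcommand{\SEQ}[1]{\langle #1 \rangle}

\begin{document}

\title{Relative Interval Analysis of FIFO and LRU \\ by Deleting Hits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boyar, Gupta, and Larsen, completing work of Dorrigiv, L\'opez-Ortiz, and
Munro, showed that the relative interval of \FIFO and \LRU is
$[-1+\frac1k,\frac12-\frac1{4k-2}]$, for a cache of size~$k$ and unrestricted
request sequences over more than $k$ pages. We give a short, self-contained
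proof. The central step is to delete the requests on which \FIFO has a hit.
\LRU faults on everything that remains, and each request put back saves it at
most one fault. For initially empty caches, the resulting bounds hold on every
finite sequence, with no additive term.
\end{abstract}

\section{Introduction}

In paging, a sequence of requests to pages is served using a cache with room
for $k$ of them. A request to a cached page is a \emph{hit}. Any other request
is a \emph{fault}, and the page is then loaded, replacing another if the cache
is full. \FIFO replaces the page that was loaded earliest, and \LRU replaces
the page whose latest request is oldest.

Both algorithms have competitive ratio~$k$~\cite{ST85}, and many other quality
measures have been used in attempts to tell them apart. Relative interval
analysis, due to Dorrigiv, L\'opez-Ortiz, and Munro~\cite{DLM09}, asks for the
range of the difference between two algorithms' fault rates on a common, long
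sequence. They gave sequences showing that the interval for \FIFO and \LRU
contains $[-1+\frac1k,\frac12-\frac1{4k-2}]$, and asked whether it is larger.
Boyar, Gupta, and Larsen~\cite[Theorem~1]{BGL13} proved that it is not.

The proof in~\cite{BGL13} uses $k$-phases for the left endpoint and blocks of
$k$ \FIFO faults for the right endpoint, which is the harder one. There, a
\FIFO hit is assigned to each request on which only \FIFO faults, and the
assignment is shown to be injective. A quotient of block counts is then
optimized. Two further lemmas turn the estimates for phases and blocks into
limits in the sequence length.

Closely related results appear in the literature on real-time systems. The
assignment just mentioned shows, in effect, that \FIFO has at least half as
many hits as \LRU. Up to an additive constant, this goes back to Reineke and
Grund~\cite{RG08}. Kahlen and Reineke~\cite[Theorem~3 and Corollary~1]{KR25}
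prove it without the constant, and extend it to unequal cache sizes. They fix a
page, partition the sequence at \FIFO's faults on that page, treat the first
and last parts separately, and distinguish two cases for the other parts.

In this paper, we reach the same inequality without an assignment, a partition,
or a case analysis. Instead of following the two algorithms side by side, we
run \LRU on two sequences: the given one, and the subsequence of \FIFO's faults
(Lemma~\ref{lem:delete}). The only other ingredient in the bounds is the
classical fact that the two costs are within a factor~$k$ of each
other~\cite{ST85}, which we reprove in a few lines (Lemma~\ref{lem:factor}).
Each endpoint then takes one line of arithmetic, and since there are no error
terms, no lemmas about limits are needed.

The devices we use have precedents. Moving hits out of the way is familiar from
relative worst order analysis~\cite{BFL07}, and the effect on \LRU of inserting
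or deleting one request was studied by Reineke and Salinger~\cite{RS15}. The
sequences attaining the endpoints are those of~\cite{DLM09}. We describe them
as walks on a cycle and verify them in full (Lemma~\ref{lem:tight}), so the
proof depends on no outside result.

\section{Preliminaries}

Throughout, $k\geq1$ is fixed, there are more than $k$ pages, and caches start
empty, as in~\cite{BGL13}. We write $\A(I)$ for the number of faults of
algorithm \A on the request sequence~$I$.

\begin{definition}
The \emph{relative interval} of \A and \B is
\[
\I(\A,\B)=\left[\liminf_{n\to\infty}\,\min_{|I|=n}\frac{\A(I)-\B(I)}{n},\;
\limsup_{n\to\infty}\,\max_{|I|=n}\frac{\A(I)-\B(I)}{n}\right].
\]
\end{definition}

\LRU holds the $k$ most recently requested pages, and \FIFO holds the pages of
its $k$ most recent faults (or all pages seen so far, if there are fewer). This
gives the two properties we use.
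\begin{itemize}
\item[(L)] \LRU faults on a request to $p$ if and only if it is the first
request to $p$, or at least $k$ distinct pages occur strictly between it and
the previous request to~$p$.
\item[(F)] Any $k+1$ or fewer successive faults of \FIFO are on distinct pages.
\end{itemize}

\section{Complete Graphs}

In the terminology of access graphs used in~\cite{BGL13}, we consider the
complete graph, where any request may follow any other. We first prove two
inequalities valid for all sequences.

\begin{lemma}\label{lem:factor}
For any sequence $I$, we have $\FIFO(I)\leq k\,\LRU(I)$ and
$\LRU(I)\leq k\,\FIFO(I)$.
\end{lemma}
\begin{proof}
Choose either algorithm and start a new piece of $I$ at each of its faults. Its
cache does not change after the first request of a piece, so the piece contains
at most $k$ distinct pages. The other algorithm faults at most $k$ times on
such a piece: \LRU faults at most once per page by~(L), and \FIFO cannot fault
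$k+1$ times by~(F).
\end{proof}

The next lemma says that \LRU's advantage is at most the number of hits
of \FIFO.

\begin{lemma}\label{lem:delete}
For any sequence $I$, we have $\FIFO(I)-\LRU(I)\leq |I|-\FIFO(I)$.
\end{lemma}
\begin{proof}
Delete \FIFO's hits from $I$, and call the result $J$. By~(F), no page is
repeated within $k+1$ consecutive requests of $J$. By~(L), \LRU therefore
faults on all of $J$, so $\LRU(J)=|J|=\FIFO(I)$.

Now put the $|I|-\FIFO(I)$ deleted requests back, one at a time. By~(L),
inserting a request to $p$ can turn only one \LRU fault into a hit, namely the
next request to~$p$. Indeed, every other request keeps the same previous
request to its page, or still has none, and the set of pages in between can
only grow. Hence, $\LRU(I)\geq\LRU(J)-(|I|-\FIFO(I))$.
\end{proof}

We turn to the sequences from~\cite{DLM09}. Take $k+1$ pages, named by the
integers modulo $k+1$. The sequence
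\[
E_p=\SEQ{p,\,p+1,\,\ldots,\,p+k-1,\,\ldots,\,p+1,\,p}
\]
has length $2k-1$ and contains all of these pages except $p-1$. Define the
infinite sequences
\[
U=\SEQ{E_1,0,-1,-2,\ldots}
\qquad\text{and}\qquad
V=\SEQ{E_1,E_0,E_{-1},E_{-2},\ldots},
\]
and let $U_n$ and $V_n$ be their prefixes of length~$n$.

\begin{lemma}\label{lem:tight}
As $n\to\infty$,
\[
\frac{\FIFO(U_n)-\LRU(U_n)}{n}\to\frac1k-1
\quad\text{and}\quad
\frac{\FIFO(V_n)-\LRU(V_n)}{n}\to\frac{k-1}{2k-1}.
\]
\end{lemma}
\begin{proof}
Both sequences begin with $1,\ldots,k$, so~(F) forces \FIFO's faults to be on
$1,2,3,\ldots$ in cyclic order. Thus, once its cache is full, the only page it
lacks after a fault on $p$ is $p+1$.

From its $k$th request on, $U$ walks backwards around the cycle. It takes $k$
steps to get from $p$ to $p+1$, so \FIFO faults on every $k$th request. By~(L),
\LRU faults on every request after the first $2k$. This gives the first limit.

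On $V$, \FIFO faults on the $k$ ascending requests of each $E_p$. It then lacks
$p+k=p-1$, which is next requested at the start of $E_{p-1}$. \LRU also lacks
$p-1$ at the end of $E_p$, and its least recently used page is $p+k-1=p-2$. It
faults on the first request of $E_{p-1}$ and evicts $p-2$, which does not occur
in $E_{p-1}$. So on each $E_p$ after the first, \FIFO faults $k$ times and \LRU
once, which gives the second limit.
\end{proof}

Together, the lemmas give the theorem of~\cite{BGL13}, along with a version for
finite sequences.

\begin{theorem}\label{thm:main}
With initially empty caches of size $k$, every sequence $I$ satisfies
\[
-\frac{k-1}{k}\,|I|\;\leq\;\FIFO(I)-\LRU(I)\;\leq\;\frac{k-1}{2k-1}\,|I|.
\]
If there are more than $k$ pages, then
\[
\I(\FIFO,\LRU)=\left[-1+\frac1k,\;\frac12-\frac1{4k-2}\right].
\]
\end{theorem}
\begin{proof}
Let $n=|I|$, $F=\FIFO(I)$, and $L=\LRU(I)$. Since $L\leq kF$ by
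Lemma~\ref{lem:factor},
\[
k(L-F)\leq(k-1)L\leq(k-1)n.
\]
In the other direction, $F\leq kL$ gives $k(F-L)\leq(k-1)F$. Adding $k-1$ times
the inequality of Lemma~\ref{lem:delete}, we get
\[
(2k-1)(F-L)\leq(k-1)F+(k-1)(n-F)=(k-1)n.
\]
By Lemma~\ref{lem:tight}, both bounds are attained in the limit, and
$\frac{k-1}{2k-1}=\frac12-\frac1{4k-2}$.
\end{proof}

\section{Concluding Remarks}

The proof accounts for the asymmetry of the interval. Lemma~\ref{lem:factor}
treats the two algorithms alike, but by Lemma~\ref{lem:delete}, each fault that
\LRU saves also requires an extra request. Saving $k-1$ out of every $k$ faults
therefore takes $k+(k-1)$ requests.

An access graph restricts consecutive requests to be equal or adjacent. The
inequalities of Theorem~\ref{thm:main} hold sequence by sequence, and hence on
every access graph. For $k\geq2$, the sequences $U$ and $V$ are walks on a
cycle with $k+1$ vertices, so every graph containing such a cycle has the full
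interval. This recovers the bounds for arbitrary graphs and the result for that
cycle in~\cite{BGL13}.

We have not treated the sharper bounds stated in~\cite{BGL13} for particular
graphs. We note, however, that the upper bound $\frac12-\frac1{2k}$ for paths
(Lemma~6 of the arXiv version) needs a restriction on the length of the path.
Let $k=2$, and repeat the following walk on the path $1,\ldots,8$:
\[
212\;\;323\;\;434\;\;545\;\;656\;\;787\;\;676\;\;565\;\;454\;\;343.
\]
\FIFO faults on the first two requests of each triple, while \LRU faults on the
first request of each triple and on the requests to $1$ and~$8$. The difference
in fault rates is $\frac{20-12}{30}>\frac14$. It would be interesting to know
exactly how the right endpoint depends on the length of the path.

\end{document}
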